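# The number of epsilon-constraint subproblems on random instances: a linear law for the knapsack problem and a smoothed bound for binary problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Laumanns, Thiele and Zitzler asked whether the $k$ Pareto-optimal solutions of an $m$-objective problem can be generated from a number of constrained single-objective subproblems that is linear in $k$. The best known bound for epsilon-constraint subproblems is $O(k^{\lfloor m/2\rfloor})$. We prove that, for fixed $m$, this exponent disappears in two standard models of random input. The first is the knapsack benchmark with $n$ items, independent uniform real profits and weights, and a fixed number of capacities, each half of the total weight. Here a simple adaptive scheme solves $((m-1)!+o(1))\,k$ subproblems with probability tending to one. No deterministic black-box scheme that only places lower bounds on the objectives needs fewer. The second is the smoothed model, with an arbitrary feasible set in $\{0,1\}^n$, one arbitrary injective objective, and $m-1$ linear objectives whose coefficients are independent with unimodal densities on $[-1,1]$ bounded by $\phi$. Here the expected number of subproblems is $O((n^2\phi)^{m-1})$, which is the known bound on the size of the Pareto set itself. Its dependence on $n$ is optimal up to a logarithmic factor.

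*Keywords:* Multiple objective optimization; Epsilon-constraint method; Local bounds; Smoothed analysis; Random knapsack problem

## 1. Introduction

A generating method computes a Pareto set by calling a single-objective optimizer repeatedly with different parameters. Some calls return new solutions, while the others only confirm that nothing has been missed. Since each call may be expensive, the main theoretical question about such a method is how many calls it needs per solution.

Laumanns, Thiele and Zitzler [12] gave an adaptive epsilon-constraint scheme with $O(k^{m-1})$ calls, where $k$ is the size of the Pareto front and $m$ the number of objectives. They asked whether the exponent can be removed. Dächert and Klamroth [6] removed it for $m=3$. For general $m$, Klamroth, Lacour and Vanderpooten [11] obtained $O(k^{\lfloor m/2\rfloor})$ calls by searching one zone for each *local bound* of the front. The number of local bounds can be of this order [10,11]. A linear number of calls is possible if each solution found adds a disjunctive constraint [16], but then the subproblems keep growing.

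Computational studies such as [12,17] report far fewer calls than the worst-case bounds allow. To the best of our knowledge, no theorem explains this for a combinatorial problem with more than three objectives. The probabilistic analysis of such problems has concentrated on $k$ [3,5,9,14]. In the smoothed model, Brunsch and Röglin [5] proved $\mathbb Ek=O((n^2\phi)^{m-1})$ and matching bounds on the moments of $k$. Together with [11], this gives only $O((n^2\phi)^{(m-1)\lfloor m/2\rfloor})$ expected calls.

This paper analyzes the number of calls directly, for fixed $m$. Theorem 1 bounds its expectation in the smoothed model by $O((n^2\phi)^{m-1})$, for every binary feasible set. The exponent of $n$ is thus linear instead of quadratic in $m$. Theorem 2 treats the knapsack benchmark of [12] with real-valued data. It shows that the number of calls divided by $k$ converges in probability to $(m-1)!$. On these instances the linear bound asked for in [12] therefore holds for every number of objectives. The constant is optimal among deterministic black-box schemes whose constraints are lower bounds on the objectives.

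The closest earlier result is due to Fill and Naiman [8], who count local bounds for independent points with independent coordinates. The factor $(m-1)!$ already arises from their calculation. The $2^n$ objective vectors of a knapsack instance are strongly dependent, and most of our work goes into showing that they nevertheless form a Poisson process near the front. For this we use reduced costs as in Dyer and Frieze [7], a covering argument of Lueker [13], maximum-entropy counting as in Barvinok and Hartigan [1], and the factorial moment method of Borgs, Chayes and Pittel [4]. The proof of Theorem 1 extends the witness technique of [5,14] from single solutions to faces of the Scarf complex [2].

## 2. Problem scenario

We maximize $f=(f_1,\dots,f_m)$, $m\ge2$, over a finite nonempty set $X$. The problem is in *general position* if every $f_j$ is injective on $X$. This holds almost surely in both of our models. The number of Pareto-optimal solutions is $k$. Inequalities between vectors are componentwise, and a scalar added to a vector is added to each component.

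A *call* $\mathrm{opt}(\epsilon)$, with $\epsilon_j\in\mathbb R\cup\{-\infty\}$, returns the solution of

$$\operatorname{lex\,max} f(x)\quad\text{subject to}\quad f_j(x)>\epsilon_j\ \ (2\le j\le m),\quad x\in X,$$

or null if there is none. This is the subproblem of [12] without upper bounds. Every solution it returns is Pareto-optimal.

**Definition 1.** A vector $z\in(\mathbb R\cup\{-\infty\})^m$ is *free* if no $x\in X$ satisfies $f(x)>z$. A *corner* is a minimal free vector. The number of corners is denoted by $K$.

Corners are the local bounds of [11]. Every free vector lies above a corner. A free vector $z$ is a corner if and only if each finite $z_j$ has a *defining solution* $x$, that is, one with $f_j(x)=z_j$ and $f_i(x)>z_i$ for all $i\ne j$. In general position, defining solutions are unique and Pareto-optimal.

## 3. The exact cost of the epsilon-constraint method

We first identify $K$ as the quantity to be analyzed. The following scheme is a version of the sweep in [10]. Related schemes appear in [15,17], and we include the short proof for completeness.

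**Algorithm 1.** Sweep epsilon-constraint method

1. Set $P:=\emptyset$.
2. Let $E$ be the set of corners of $P$ with respect to $f_2,\dots,f_m$. For $P=\emptyset$, its only element is $(-\infty,\dots,-\infty)$.
3. Call $\mathrm{opt}(\epsilon)$ for each $\epsilon\in E$ not used before, and store the answer.
4. If the answers for all $\epsilon\in E$ are null, output $P$ and stop.
5. Among these answers, add the one with the largest $f_1$ to $P$, and go to 2.

**Proposition 1.** *On a problem in general position, Algorithm 1 generates the Pareto set with exactly $K$ calls. Every deterministic scheme that accesses the problem only through calls, and is correct for all finite problems, needs at least $K$ calls on this problem.*

*Proof.* A solution is feasible for some $\epsilon\in E$ if and only if no member of $P$ is at least as good in $f_2,\dots,f_m$. Suppose that $P$ consists of the $|P|$ Pareto-optimal solutions with the largest $f_1$. Then the Pareto-optimal solutions feasible for some $\epsilon\in E$ are exactly those outside $P$, and line 5 adds the next one. This proves correctness.

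For a call $\epsilon$, let $a$ be the $f_1$-value of the answer, with $a=-\infty$ for null. Then $(a,\epsilon)$ is free. In Algorithm 1 it is a corner, defined by the answer and by the members of $P$ that define $\epsilon$. Hence there are at most $K$ calls.

Now consider any correct scheme and a corner $z$. Add a new solution with values $z_j+\eta$ where $z_j$ is finite and $-1/\eta$ elsewhere. It changes the Pareto front, so it must change the answer to some call $\epsilon$. For small $\eta>0$ this implies $(a,\epsilon)\le z$, and minimality gives $(a,\epsilon)=z$. Thus every corner requires its own call. □

## 4. A smoothed bound for arbitrary binary problems

Let $X\subseteq\{0,1\}^n$ with $n\ge m$, and let $f_m$ be any injective function on $X$. For $j<m$, let $f_j(x)=c^j\cdot x$. The coefficients are independent, and each has a unimodal density $[-1,1]\to[0,\phi]$ of its own. In this model, Brunsch and Röglin [5, Theorem 4] proved that for fixed $m$ and $q$,

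$$\mathbb E\,k^q=O\big((n^2\phi)^{(m-1)q}\big).\tag{1}$$

**Theorem 1.** *In this model, $\mathbb EK\le C_m(n^2\phi)^{m-1}$, where $C_m$ depends only on $m$.*

*Proof.* The *base* of a nonempty set $F\subseteq X$ is the componentwise minimum of $f(F)$. Call $F$ a *face* if its base is free and each member attains at least one component of the base. Nonempty subsets of faces are faces.

The defining solutions of a corner form a face, which determines the corner up to $2^m$ choices. A maximal affinely independent subset of a face determines the face up to $C_m$ choices, because an affine space of dimension less than $m$ contains at most $2^{m-1}$ binary points. It therefore suffices to count affinely independent faces.

*Witnesses.* Let $F$ be such a face, with base $z$. The member that attains $z_j$ is the *owner* of $j$. Write $i\trianglelefteq j$ if $i\le j$ and both have the same owner. Start with a set $J$ of $|F|-1$ indices on which $F$ remains affinely independent.

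We treat the members $x\in F$ in turn. Let $Y$ be the set of solutions that agree with $x$ on the current $J$ and exceed $z_j$ in every objective $j$ not owned by $x$. Run through the objectives $j$ owned by $x$ in decreasing order. The *witness* $w^j$ is the maximizer of $f_j$ among those members of $Y$ that exceed $z_i$ for all $i\trianglelefteq j$, $i\ne j$.

If $j$ is not the smallest objective owned by $x$, then $w^j\neq x$. In this case we add to $J$ an index at which they differ. We then keep in $Y$ only the solutions $x'$ that agree with $x$ at this index and satisfy $f_j(x')>f_j(w^j)$. If there is no candidate for $w^j$, we call it *void*, put $f_j(w^j)=-\infty$, and use any new index.

Whenever an objective $j$ is reached, $x\in Y$ holds, and no member of $Y$ exceeds $z_i$ for all $i\trianglelefteq j$. Initially this follows from the definition of a face. It implies $f_j(w^j)\le z_j$, with strict inequality if $w^j\ne x$, so $x$ stays in $Y$. The second assertion persists by the maximality of $w^j$. In particular, the last witness is $x$ itself.

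At the end, $|J|=m-1$. Let the *pattern* $p^j$ be the restriction of $w^j$ to $J$. For a void witness, take the restriction of the owner with the new index flipped. The $m$ patterns are affinely independent. Indeed, the owners are independent on the initial indices, and every other pattern differs from its owner at its own index but at no earlier one.

By construction, a non-void $w^i$ maximizes $f_i$ among the $x'\in X$ with pattern $p^i$ that satisfy, for all $j\ne i$,

$$f_j(x')>f_j(w^j)\quad\text{if } i\trianglelefteq j,\qquad f_j(x')>z_j\quad\text{otherwise}.\tag{2}$$

*Decoding.* The *certificate* of $F$ consists of $\trianglelefteq$, $J$, the patterns and the list of void witnesses. There are at most $C_mn^{m-1}$ certificates. Fix one. For $j<m$, subtract the constant $c^j|_J\cdot p^m$ from $f_j$. The values still lie in $[-n,n]$.

Given trial values $\hat z_1,\dots,\hat z_{m-1}$, rule (2) attempts to reconstruct a face. It first computes the witnesses $w^i$ with $i\trianglelefteq m$, in decreasing order. This does not require $z_m$, and it yields the owner of $m$ and hence $z_m$. It then computes the remaining witnesses in decreasing order. Let $\mathcal A(\hat z)$ be the event that this procedure succeeds and that, for each $j<m$, the reconstructed owner of $j$ has its $f_j$-value in $(\hat z_j-\eta,\hat z_j]$.

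By affine independence, for each $j<m$ there is a vector $d^j$ supported on $J$, with $|d^j|_1\le C_m$, such that $d^j\cdot(p^i-p^m)$ is $1$ for $i\trianglelefteq j$ and $0$ otherwise. Replacing $c^j$ by $c^j+t_jd^j$ raises $f_j$ by $t_j$ on the patterns $p^i$ with $i\trianglelefteq j$. It leaves $f_j$ unchanged on the other patterns. No comparison made by the procedure is affected, while the $f_j$-value of the owner of $j$ rises by $t_j$. On each such family of coefficients, $\mathcal A(\hat z)$ therefore confines $(t_1,\dots,t_{m-1})$ to a cube of side $\eta$.

Each coefficient density has total variation at most $2\phi$. So the variation of the density of $c^j$ along the lines in direction $d^j$, integrated over these lines, is at most $2\phi|d^j|_1$. The supremum on a line is at most half the variation. Fubini's theorem gives

$$\Pr(\mathcal A(\hat z))\le\prod_{j<m}\eta\phi|d^j|_1\le C_m(\eta\phi)^{m-1}.$$

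Suppose that $\eta$ is smaller than every gap between two values of any $f_j$, $j<m$. Rounding $z_1,\dots,z_{m-1}$ up to multiples of $\eta$ then preserves all comparisons in (2). Every face with the given certificate is thus reconstructed from one of at most $(2n/\eta+2)^{m-1}$ vectors $\hat z$, and $\mathcal A(\hat z)$ occurs. Letting $\eta\to0$, we obtain at most $C_m(n\phi)^{m-1}$ faces per certificate in expectation. □

## 5. The multiobjective knapsack problem

Each of $n$ items has $m$ profits and $r\ge1$ weights. All these numbers are independent and uniform on a fixed compact interval of positive reals, such as $[10,100]$. A selection is feasible if it uses at most half of the total of each weight, and the $m$ profit sums are maximized. This is the benchmark of [12, Section 5.2] with real instead of integer data.

**Theorem 2.** *Fix $m\ge2$, $r\ge1$ and the interval. As $n\to\infty$,*

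$$\frac Kk\longrightarrow(m-1)!\qquad\text{in probability}.$$

*More precisely, $k$ and $K$, divided by $(n^2/\ln n)^{m-1}$, converge in probability to $\gamma$ and $(m-1)!\,\gamma$, where $\gamma>0$ is given by (3).*

Take the interval $[1/10,1]$ and condition on the weights and on $f_m$. This gives instances of the model of Section 4 with constant $\phi$. Hence Theorem 1 is tight in $n$ up to a factor $O((\ln n)^{m-1})$.

Sections 5.1 and 5.2 confine the front to a thin layer and bound $K$ up to logarithmic factors. Section 5.3 identifies the local limit of the front, and Section 5.4 adds up the local counts. Throughout, $n$ is large and

$$D=m+r,\qquad L=\ln n,\qquad \delta=L^5/n.$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 5.1. The continuous relaxation

Let $v_i\in\mathbb R^D$ list the profits and the negated weights of item $i$. It is uniform on a box $Q$. Put $y(x)=\sum_i(x_i-\frac12)v_i$. Then $x$ is feasible if and only if $y_j(x)\ge0$ for all $j>m$. After a translation, $f=(y_1,\dots,y_m)$.

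A *direction* is a vector $\theta=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^r$ with $\sum_j\lambda_j=1$. Define

$$Ay=(y_1-y_m,\dots,y_{m-1}-y_m,\ y_{m+1},\dots,y_D).$$

The map $y\mapsto(Ay,\theta\cdot y)$ has determinant $\pm1$. The *position* of $z\in\mathbb R^m$ is $(z_1-z_m,\dots,z_{m-1}-z_m)$.

Let $h(\theta)=\frac12\mathbb E|\theta\cdot v|$, and let $g(\theta)$ be the density of $\theta\cdot v$ at zero. If $\theta^\perp$ meets the interior of $Q$, then $h$ is $C^2$ near $\theta$. Its Hessian is $g(\theta)\,\mathbb E(vv^{\mathsf T}\mid\theta\cdot v=0)$, whose kernel is $\mathbb R\theta$. So $h$ is locally strongly convex on the hyperplane of directions. In the coordinates $(\lambda_1,\dots,\lambda_{m-1},\mu)$, its gradient is $A\nabla h$.

For $\lambda$ in the unit simplex $\Delta$, the function $h(\lambda,\cdot)$ is convex, coercive and symmetric. It therefore has a minimizer $\mu(\lambda)$ with equal components. At this point $\theta\cdot v$ takes both signs, since otherwise $\partial h/\partial\mu_j\ne0$. Hence $\mu(\lambda)>0$ and the minimizer is unique.

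Write $\theta(\lambda)=(\lambda,\mu(\lambda))$ and $A\nabla h(\theta(\lambda))=(\omega(\lambda),0)$. The map $\omega$ is the gradient of the strongly convex function $\min_\mu h$, so it is a $C^1$ diffeomorphism of $\Delta$ onto a set $\Omega$. With $\lambda=\lambda(\omega)$, we define

$$\gamma=\Big(\frac{\pi^2}{3(D-1)}\Big)^{m-1}\int_\Omega g(\theta(\lambda))^{m-1}\lambda_1\cdots\lambda_m\,\mathrm d\omega.\tag{3}$$

We consider only directions in a small fixed neighborhood $\mathcal N$ of $\theta(\Delta)$. There $\mu_j\ge c$, and $Q$ contains a ball of radius $c$ centered on $\theta^\perp$. A *grid direction* has all coordinates in $\mathbb Z/n$.

For a given $\theta$, put $s_i=\theta\cdot v_i$ and $u_i=Av_i$. Let $x^\theta$ select the items with $s_i>0$, so that it maximizes $\theta\cdot y$. Given $s_i$ with $|s_i|\le c$, the vector $u_i$ is uniform on a bounded convex body. This body contains a ball of radius $c$ that does not depend on $s_i$. Hence $u_i$ has a bounded conditional density, and

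$$|\mathbb E(e^{\mathrm i\eta\cdot u_i}\mid s_i)|\le(1+c|\eta|^2)^{-1/2}.\tag{4}$$

The bound for large $\eta$ holds because the density has bounded variation. By Fourier inversion, a sum containing $cn$ independent terms $\pm u_i/2$ of this kind has density $O(n^{-(D-1)/2})$. Its last $r$ coordinates have density $O(n^{-r/2})$.

**Lemma 1.** *Let $\mathcal E$ be the event that the following hold for all $\theta\in\mathcal N$:*

1. *$cns\le\#\{i:|s_i|\le s\}\le Cns$ for $L^2/n\le s\le1$;*
2. *$|y(x^\theta)-n\nabla h(\theta)|\le a\sqrt n$;*
3. *for every maximizer $\tilde x$ of $\theta\cdot y$ over $[0,1]^n$, some $x\in\{0,1\}^n$ has $|y(x)-y(\tilde x)|_\infty<\delta$.*

*Then $\liminf_n\Pr(\mathcal E)\to1$ as the constant $a$ tends to infinity.*

*Proof.* Part 1 follows from Chernoff bounds for grid directions and dyadic $s$, since rounding $\theta$ changes each $s_i$ by $O(1/n)$. Part 2 follows from the $O(\sqrt n)$ bound on the expected maximal deviation of sums over a bounded Vapnik–Chervonenkis class [18, Section 2.14].

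For part 3, fix a grid direction. With probability $1-e^{-cL^2}$ we can form $cL^2$ disjoint pairs of items with $s_i\in[L^2/n,2L^2/n]$ and $-s_{i'}\in[L^2/n,2L^2/n]$. Flipping the $l$-th pair in $x^\theta$ adds $u'_l=u_{i'}-u_i$ to $Ay$. Given all $s_i$, the $u'_l$ are independent. Their densities are at least $c$ on $2W$, for a small fixed cube $W$ centered at zero.

Following [13], put $W_0=[-n^{-2},n^{-2}]^{D-1}$ and $W_l=W_{l-1}\cup((W_{l-1}+u'_l)\cap W)$. If a fraction $p$ of $W$ is covered, the next step adds at most $\min(p,1-p)$. In expectation it adds at least $cp(1-p)$. So with probability at least $c$, it multiplies $p/(1-p)$ by at least $1+c$. After $cL^2$ steps the uncovered fraction is at most $e^{-cL^2}$, except with probability $e^{-cL^2}$. Every point of $W$ is then within $2n^{-2}$ of a subset sum. Splitting the pairs into a constant number of batches covers any fixed ball in this way. A union bound makes this hold for all grid directions.

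For general $\theta$, at most $D-1$ items have $s_i=0$, almost surely. So $y(\tilde x)-y(x^\theta)$ is bounded and orthogonal to $\theta$. Flip pairs belonging to a nearest grid direction so as to match its image under $A$ within $O(n^{-2})$. This changes $\theta\cdot y$ by $O(L^4/n)$, and the total error is less than $\delta$. □

We fix $a$ until the end of the proof. Constants may depend on it.

### 5.2. A count up to logarithmic factors

**Lemma 2.** *On $\mathcal E$, every free $z\in\mathbb R^m$ can be assigned a direction $\theta$ with $\lambda\in\Delta$ and $|\mu-\mu(\lambda)|\le C/\sqrt n$ that has the following property. For fixed $b\ge5$, every feasible $x$ with $f(x)\ge z-L^b/n$ satisfies*

$$\sum_{i:\,x_i\ne x_i^\theta}|s_i|\le CL^b/n,\qquad\theta_j|y_j(x)-z_j|\le CL^b/n\quad(1\le j\le D),$$

*where $z_j=0$ for $j>m$. In particular, $x$ and $x^\theta$ differ in $O(L^b)$ items.*

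*Proof.* Maximize $t$ over $\tilde x\in[0,1]^n$ subject to $y_j(\tilde x)\ge z_j+t$ for $j\le m$ and $y_j(\tilde x)\ge\delta$ for $j>m$. By linear programming duality,

$$t=\min_{\lambda\in\Delta,\ \mu\ge0}\Big(\theta\cdot y(x^\theta)-\lambda\cdot z-\delta\sum_j\mu_j\Big).$$

Let $\theta$ attain the minimum. The minimized function is convex in $\mu$, with subgradient $(y_j(x^\theta)-\delta)_{j>m}$. By Lemma 1(2) and strong convexity, this subgradient points outward on a sphere of radius $C/\sqrt n$ around $\mu(\lambda)$. Hence $\mu$ lies inside the sphere.

An optimal $\tilde x$ maximizes $\theta\cdot y$. So Lemma 1(3) gives a feasible solution whose objective vector exceeds $z+t-\delta$. Since $z$ is free, $t<\delta$. Consequently,

$$\sum_{x_i\ne x^\theta_i}|s_i|+\sum_{j\le m}\lambda_j\Big(y_j(x)-z_j+\frac{L^b}n\Big)+\sum_{j>m}\theta_jy_j(x)=t+\delta\sum_j\mu_j+\frac{L^b}n\le\frac{CL^b}n.$$

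All terms on the left are nonnegative, which gives both bounds. The last claim follows from Lemma 1(1). □

For fixed $b$ and $q$, a *cluster* is a $q$-tuple of Pareto-optimal solutions that satisfy $f(x)\ge z-L^b/n$ for a common free $z$.

**Lemma 3.** *Let $1/n\le\tau\le1$. The number of clusters for which the direction of some such $z$ has $\min_j\lambda_j\le\tau$ has expectation at most $\tau n^{2(m-1)}L^C$ on $\mathcal E$. Here $C$ does not depend on $\tau$.*

*Proof.* Round the direction of $z$ to a grid direction $\theta$ with $\lambda\in\Delta$. There are $O(\tau n^{m-1+r/2})$ possibilities. Fix one.

Divide the range of the $j$-th profit into $1+n\theta_j$ intervals of equal length $\ell_j$. Define $\tilde v_i$ and $\tilde f$ by rounding all profits down to interval ends, and condition on all $\tilde v_i$. The rounding errors are independent and uniform on $[0,\ell_j]$. They change $s_i$ by $O(1/n)$.

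Let $I=\{i:|\theta\cdot\tilde v_i|\le CL^b/n\}$. Let $X'$ consist of the solutions that agree with $x^\theta$ outside $I$ and satisfy $0\le y_j(x)\le CL^b/n$ for $j>m$. Both sets are determined by the conditioning. On $\mathcal E$, Lemmas 1 and 2 show that $|I|=O(L^b)$, that the cluster lies in $X'$, and that its members differ by $O(L^b\ell_j)$ in $\tilde f_j$.

The event that $|I|=O(L^b)$ and $X'\neq\emptyset$ forces the last $r$ coordinates of $y(x^\theta)$ to be $O(L^b)$. By (4), it has probability at most $L^Cn^{-r/2}$. Assume that it occurs.

Split $X'$ into classes on which $\tilde f$ is constant. Within a class, dominance depends only on the rounding errors of the items in $I$. After rescaling these errors and conditioning on those of $f_m$, we can apply (1). The number of solutions undominated within a given class thus has $q$-th moment at most $L^C$. By Hölder's inequality, it remains to show that at most $n^{m-1}L^C$ tuples of classes can contain a cluster.

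On $X'$, the sum $\sum_ix_i$ takes $O(L^b)$ values. For each of them, the values of $\tilde f_j$ are spaced at least $\ell_j$ apart in an interval of length $O(L^b)$. Moreover, $\lambda\cdot\tilde f$ varies by only $O(L^{2b}/n)$ on $X'$. So $m-1$ coordinates of $\tilde f$ can be chosen in $n^{m-1}L^C$ ways, which leaves $L^C$ choices for the coordinate with the largest $\lambda_j$. Given the first class of the tuple, each further class has $L^C$ choices. □

We call Pareto-optimal objective vectors *front points of type $1$*, and corners *front points of type $m$*. To apply Lemma 2 to a corner, replace $-\infty$ by $-Cn$ with $C$ large. Every front point is free, and it is determined up to $O(1)$ choices by a cluster of at most $m$ solutions with $b=5$. Lemma 3 has two consequences, both with expectations taken on $\mathcal E$.

**(A)** We can fix $\tau=L^{-b_0}$, with $b_0$ constant, so that the expected number of front points whose direction has $\min_j\lambda_j\le2\tau$ is $o((n^2/L)^{m-1})$. We call these points *marginal*. By Lemmas 1(2) and 2, every other front point is finite and has position $n\omega(\lambda)+O(\sqrt n)$.

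**(B)** For each constant $b_1$, the expected number of pairs of finite front points with positions within $L^{b_1}/n$ is at most $n^{2(m-1)}L^C$. Indeed, no front point lies strictly below another. So the two points themselves are within $O(L^{b_1}/n)$, and their defining solutions together form a cluster for a suitable $b$.

### 5.3. The local limit

Let $\Omega_\tau$ be the image of $\{\lambda\in\Delta:\min_j\lambda_j\ge\tau\}$. Fix $\omega\in\Omega_\tau$ and put

$$\lambda^0=\lambda(\omega),\qquad\theta^0=\theta(\lambda^0),\qquad\beta_0=\frac{\pi^2g(\theta^0)}{3(D-1)}\cdot\frac nL.$$

Fix also a direction $\theta$ within $C/\sqrt n$ of $\theta^0$. All estimates below are uniform in $\omega$ and $\theta$.

Let $H(t)$ be the entropy of a Bernoulli variable with mean $1/(1+e^{-t})$. Its integral over $\mathbb R$ is $\pi^2/3$. Define $\beta=\beta(\theta)$ as the unique positive root of

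$$S(\beta):=\sum_iH(\beta s_i)=(D-1)\ln\beta+\sum_{j=1}^D\ln\theta_j+\frac D2\ln L,\tag{5}$$

and put $\bar x_i=1/(1+e^{-\beta s_i})$. Item $i$ belongs to the *core* if $|s_i|\le\delta$. It is *active* if $\frac14\le\beta_0|s_i|\le\frac12$. We call $\theta$ *good* if

- $\beta_0/2\le\beta\le2\beta_0$ and $\sum_ie^{-\beta_0|s_i|/8}\le CL$;
- at least $cL$ items are active, and at least $cn$ items have $\delta<|s_i|\le c$.

This event depends only on $s=(s_i)$. For fixed $t>0$ we have $\mathbb ES(t\beta_0)\sim(D-1)L/t$, while the right side of (5) at $t\beta_0$ is asymptotic to $(D-1)L$. Chernoff bounds show that $\theta$ is good with probability $1-n^{-c}$, and that $\beta/\beta_0\to1$ in probability. For the rest of Section 5.3 we condition on $\theta$ being good.

Let $\xi$ be a random binary vector with independent coordinates. They have mean $\bar x_i$ on the core and equal $x^\theta_i$ elsewhere. Its entropy is $S'=S(\beta)+o(1)$, and $\bar y=\mathbb E_\xi y(\xi)=y(\bar x)+o(1)$. Put

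$$U(x)=A(y(x)-\bar y),\qquad T(x)=\beta\theta\cdot(y(x)-\bar y).$$

Then $\Pr_\xi(\xi=x)=e^{T(x)-S'}$ for every $x$ that agrees with $x^\theta$ outside the core.

For an *offset* $\chi\in\mathbb R^{D-1}$, define $y^0$ by $Ay^0=A\bar y+\chi$ and $\theta\cdot y^0=\theta\cdot\bar y$. Magnify by setting

$$\zeta_j(x)=\beta\theta_j(y_j(x)-y^0_j).$$

Let $\Pi$ be the point process of the $\zeta(x)$, where $x$ agrees with $x^\theta$ outside the core. It is determined by $s$, the core items and $\chi$. For now, $\chi$ is independent of the items and uniform on a ball of fixed radius $C_0$.

The linear map $\zeta\mapsto(U-\chi,T)$ has $T=\sum_j\zeta_j$. Its absolute determinant is $J=\beta^{1-D}/\prod_j\theta_j$, and (5) gives $e^{S'}J\sim L^{D/2}$. For $B\subseteq\mathbb R^D$, let $\sigma_B(t)$ be the density of $\sum_j\zeta_j$ under Lebesgue measure on $B$. The section $B_t$ of the image of $B$ at $T=t$ has volume $J\sigma_B(t)$, and

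$$\Pi(B)=e^{S'}\,\mathbb E_\xi\big(e^{-T}\mathbf 1\{U-\chi\in B_T\}\big).\tag{6}$$

We compare this count with a smoothed version. Fix a real Schwartz function $\kappa$ on $\mathbb R^{D-1}$ whose Fourier transform has compact support and equals $1$ on the unit ball. Put

$$\Lambda(B)=e^{S'}J\,\mathbb E_\xi\big(e^{-T}\sigma_B(T)\,\kappa(U-\chi)\big),\qquad\nu(B)=\int_Be^{-\sum_j\zeta_j}\,\mathrm d\zeta.\tag{7}$$

Let $\Pi[B_1,\dots,B_q]$ count the $q$-tuples of distinct points of $\Pi$ whose $l$-th point lies in $B_l$.

**Lemma 4.** *Consider boxes in $\{|\zeta|_\infty\le4L^{1/3}\}$ with side lengths between two positive constants.*

*(a) We have $|\Lambda(B)|\le n^{o(1)}$. There is a random variable $\alpha$ such that, with probability $1-n^{-c}$, we have $c\le\alpha\le C$ and $\Lambda(B)=(\alpha+o(1))\nu(B)$ for all these boxes.*

*(b) For fixed $0\le q\le p$,*

$$\mathbb E\big(\Pi[B_1,\dots,B_q]\,\Lambda(B_{q+1})\cdots\Lambda(B_p)\big)=\mathbb E\big(\Lambda(B_1)\cdots\Lambda(B_p)\big)+O(n^{-c}).$$

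*Proof.* (a) The first bound follows from (7). Put $\hat v_i=(u_i,\beta s_i)$. We claim that, with probability $1-n^{-c}$,

$$\sum_{i\text{ active}}(1-\cos(\eta\cdot\hat v_i))\ge cL\min(|\eta|^2,1)\qquad\text{for all }|\eta|\le L.\tag{8}$$

We may prove this before conditioning on goodness, with $\beta_0$ in place of $\beta$ and for $|\eta|\le2L$. Given the set of active items, their vectors are independent, with bounded densities on a bounded set. For $|\eta|$ above a small constant, each summand has mean at least $c$. Hoeffding's inequality on a net of constant mesh proves the claim in this range. It extends to smaller $\eta$ because $1-\cos t$ is comparable to $t^2$ near zero.

Assume (8). The characteristic function $\varphi$ of $(U,T)=\sum_i(\xi_i-\mathbb E_\xi\xi_i)\hat v_i$ then satisfies $|\varphi(\eta)|\le\exp(-cL\min(|\eta|^2,1))$ for $|\eta|\le L$. The covariance matrix $\Gamma$ has eigenvalues between $cL$ and $CL$, and the third absolute moments sum to $O(L)$. Thus $\varphi(\eta)\sim e^{-\eta^{\mathsf T}\Gamma\eta/2}$ uniformly for $|\eta|\le L^{-2/5}$.

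Now take the Fourier transform of $\kappa(u-\chi)e^{-t}\sigma_B(t)/\nu(B)$. It is bounded, and it tends to $1$ uniformly for $|\eta|\le L^{-2/5}$. The function $e^{-t}\sigma_B(t)$ is a convolution of $D$ truncated exponentials. So the absolute value of the transform has integral $O(L^{1-D})$ over $|\eta|>L$. This is $o(L^{-D/2})$, as $D\ge3$. Fourier inversion gives the assertion with $\alpha=(2\pi)^{-D/2}\det(\Gamma/L)^{-1/2}$.

(b) Condition on $s$. By (6) and (7), both products are averages, over $p$ independent copies $x^1,\dots,x^p$ of $\xi$, of

$$\prod_le^{S'}Je^{-T(x^l)}\sigma_{B_l}(T(x^l))\ \cdot\ \prod_l\kappa_l(U(x^l)-\chi).$$

The first factor is at most $n^{o(1)}$ and does not depend on the $u_i$. On the right side of (b), all $\kappa_l$ equal $\kappa$. On the left side, $x^1,\dots,x^q$ must be distinct, and for $l\le q$ the function $\kappa_l$ is the uniform probability density on a set within $n^{-1/2}$ of the origin.

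Call a tuple *generic* if every binary pattern $(x^1_i,\dots,x^p_i)$ occurs at $c'L$ or more active items, for a small constant $c'$. Active items have $\frac14\le\bar x_i\le\frac34$, so a random tuple is generic with probability $1-n^{-c}$. The members of a generic tuple are distinct.

Fix a generic tuple, and consider the characteristic function of $(U(x^l))_l$ with respect to the $u_i$, at $\eta=(\eta^l)_l$. Put $\eta^+=\sum_l\eta^l$. The coefficient of $u_i$ is $-\bar x_i\eta^+$ for the zero pattern, and $\eta^l-\bar x_i\eta^+$ for the $l$-th unit pattern. For one of these patterns it has length at least $\max_l|\eta^l|/8$ at all active items. By (4), the characteristic function is at most $(1+c|\eta|^2)^{-cL}$ in absolute value, so its integral over $|\eta|>1$ is $O(n^{-c})$. The Fourier transforms of all the kernels are bounded and equal $1+O(n^{-1/2})$ on the unit ball. By inversion, generic tuples contribute the same amount to both sides, up to $O(n^{-c})$.

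Non-generic tuples contribute $O(n^{-c})$ to the right side, because $\kappa$ is bounded. For the left side we use the following fact:

$$\text{if }x^1,\dots,x^\rho\text{ are affinely independent, then }(U(x^l)-\chi)_{l\le\rho}\text{ has a bounded density.}\tag{9}$$

To see this, choose $\rho-1$ core items on which the differences $x^l-x^1$ have a nonzero determinant. This determinant is an integer. Condition on all other items. The vector in (9) is then an affine image, with absolute determinant at least $1$, of $\chi$ and the chosen $u_i$, which have bounded densities.

By (9), non-generic tuples in which $x^1,\dots,x^q$ are affinely independent contribute $O(n^{-c})$. If these $q$ distinct vectors are dependent, choose a maximal independent subtuple. It determines the others up to $O(1)$ choices. It also misses some pattern. Indeed, if all unit patterns occur, then an affine combination with binary entries has binary coefficients, and so equals a member of the subtuple. Applying (6) and (9) to the subtuple bounds the expected number of these $q$-tuples in $B_1\times\dots\times B_q$ by $O(n^{-c})$. The remaining factors $\Lambda$ are at most $n^{o(1)}$. □

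For a unit box $B$ as in Lemma 4 and every fixed $q\ge1$, we obtain

$$\mathbb E\,\Pi(B)^q\le C(\nu(B)+\nu(B)^q)+n^{-c},\tag{10}$$

$$\Pr(\Pi(B)=0)\le C\nu(B)^{-q}+n^{-c}\qquad\text{if }\nu(B)\ge1.\tag{11}$$

The first bound is immediate. For the second, expand $(\Pi(B)-\Lambda(B))^{2q}$ in falling factorials of $\Pi(B)$. By (b), its expectation agrees up to $O(n^{-c})$ with that of the $2q$-th central moment of a Poisson variable with mean $\Lambda(B)$. This moment is a polynomial of degree $q$ in $\Lambda(B)$. Now apply (a) and Markov's inequality.

We next count front points. Fix $R\ge1$ and let

$$Z_R=\Big\{\zeta\in\mathbb R^m:\sum_j\zeta_j=0,\ |\zeta|_\infty\le R\Big\}.$$

Let $V$ be its volume in the first $m-1$ coordinates. The *cell* $\mathcal C(\omega)$ consists of the positions of the vectors $(\zeta_j/(\beta_0\lambda^0_j))_j$ with $\zeta\in Z_R$, translated by $n\omega$. Its volume is $V/\psi(\omega)$, where

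$$\psi(\omega)=\beta_0^{m-1}\lambda^0_1\cdots\lambda^0_m.$$

If $Ay^0=(n\omega,0)$, then feasibility means $\zeta_j\ge0$ for $j>m$. Moreover, the objective vectors with position in the cell correspond to the *tube*

$$\mathcal T=\Big\{\Big(\frac{\beta\lambda_j}{\beta_0\lambda_j^0}\zeta_j\Big)_j+t\lambda:\ \zeta\in Z_R,\ t\in\mathbb R\Big\}.$$

For any offset, keep the points of $\Pi$ with $\zeta_j\ge0$ for $j>m$ and project them to $\mathbb R^m$. For $d\in\{1,m\}$, let $M'_d$ be the number of front points of type $d$ of this set that lie in $\mathcal T$.

For integers $t\ge1$, define

$$B^t=(3R-t\lambda,0)+(0,1]^D,\qquad O^t=\{\zeta\ge(-3R-t\lambda,0)\}.$$

Let $t^*$ be the least $t$ with $\Pi(B^t)>0$. Every point of $\mathcal T$ has the form $\zeta'-t\lambda$ with $|\zeta'|_\infty\le3R$, and it is not free if $t\ge t^*$. Hence the front points in $\mathcal T$ are determined by the points in $O^{t^*}$.

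Put $t_0=\lfloor L^{1/3}\rfloor$. Call $\Pi$ *regular* if $t^*\le t_0$ and no point of $\Pi$ in $O^{t_0}$ has coordinate sum above $t_0$.

**Lemma 5.** *The process $\Pi$ is regular with probability at least $1-e^{-cL^{1/3}}$, and*

$$\mathbb E\big(\mathbf 1_{\mathrm{regular}}\,|M'_d/V-(d-1)!|\big)\le\mathrm{err}(R)+o(1),$$

*where $\mathrm{err}(R)$ depends only on $m$ and $R$ and tends to zero as $R\to\infty$.*

*Proof.* Constants may depend on $R$ in this proof. Since $\nu(B^t)=ce^t$, inequality (11) gives $\Pr(t^*>t)\le Ce^{-5mt}+n^{-c}$ for $t\le t_0$. By (6) and (9), every Borel set satisfies $\mathbb E\Pi(B)\le CL^{D/2}\sup_te^{-t}\sigma_B(t)$. For the part of $O^{t_0}$ with coordinate sum above $t_0$, this is at most $L^Ce^{-t_0}$. The first claim follows.

The rest of $O^{t_0}$ lies in the region covered by Lemma 4. Tile it by unit boxes and apply (10) and Minkowski's inequality. This gives $\mathbb E(\mathbf 1_{\mathrm{regular}}\Pi(O^t)^q)\le Ce^{qt}$ for $t\le t_0$. As $M_d'\le\Pi(O^{t^*})^m$, the Cauchy–Schwarz inequality yields

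$$\mathbb E(\mathbf 1_{\mathrm{regular}}M_d'^{\,2})\le C\sum_{t\le t_0}\Pr(t^*\ge t)^{1/2}e^{2mt}\le C.$$

The same estimates show that, with probability arbitrarily close to one, $t^*$ is bounded and all points of $\Pi$ in $O^{t^*}$ lie in a fixed box.

Take any sequence of choices of $\omega$ and $\theta$. Pass to a subsequence along which $\lambda$ converges and $\alpha$ converges in distribution. By Lemma 4, the factorial moments of $\Pi$ converge to those of a Poisson process with random intensity $\alpha\nu$. Since $\alpha$ is bounded, $\Pi$ converges in distribution to this process. Its feasible points project to a Poisson process on $\mathbb R^m$ with intensity $\alpha e^{-\sum_j\zeta_j}$, and the tube converges to $Z_R+\mathbb R\lambda$.

Almost surely the limit has no ties and no front point on the boundary of the tube. So $M'_d$ converges in distribution to the corresponding count. A translation along $\lambda$ preserves the tube and rescales the intensity, so we may take $\alpha=1$.

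Put $u=e^{-\sum_jz_j}$. The orthant above $z$ is empty with probability $e^{-u}$, and each of its $m$ facets has intensity mass $u$ per unit thickness. By the Mecke formula, Pareto-optimal points therefore have intensity $ue^{-u}$, and corners have intensity $u^me^{-u}$. The expected count of type $d$ in the tube is

$$V\int_0^\infty u^de^{-u}\,\frac{\mathrm du}u=(d-1)!\,V.$$

The Poisson process is stationary and mixing under translations within $\{\sum_j\zeta_j=0\}$. By the ergodic theorem, the count divided by $V$ converges in mean to $(d-1)!$ as $R\to\infty$. This convergence is uniform in $\lambda\in\Delta$. Indeed, changing $\lambda$ moves the projection along $\lambda$ of a point with coordinate sum $t$ by at most $|t|$ in each coordinate, which affects $o(V)$ front points in expectation.

Let $\mathrm{err}(R)$ be the supremum of the mean error over $\lambda$ and $d$. The second moment bound gives uniform integrability and completes the proof. □

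### 5.4. Proof of Theorem 2

Let $M_d(\omega)$ be the number of finite front points of type $d$ of the knapsack instance with position in $\mathcal C(\omega)$. We transfer Lemma 5 to $M_d(\omega)$ and then integrate over $\omega$.

*Choice of the direction.* Work on $\mathcal E$. By Lemma 1(1), every $\theta$ within $C/\sqrt n$ of $\theta^0$ has $S(n/L^2)\ge cL^2$. So $\beta(\theta)\ge n/L^2$, and hence $|y(\bar x)-y(x^\theta)|\le CL^2$. The continuous map $\theta\mapsto Ay(\bar x)$ thus differs from $nA\nabla h(\theta)$ by $O(\sqrt n)$. Strong convexity and Brouwer's theorem give a direction $\theta^*$ within $C/\sqrt n$ of $\theta^0$ at which $Ay(\bar x)=(n\omega,0)$.

Let $\theta$ be a grid direction nearest to $\theta^*$. There are $O(n^{(D-1)/2})$ candidates for it, and Lemma 1(1) gives

$$|Ay(x^\theta)-(n\omega,0)|\le CL^2.$$

For a fixed candidate, condition on $s$ and apply (4). The probability that it satisfies this inequality and is not good is at most $n^{-c}L^Cn^{-(D-1)/2}+e^{-cn}$. Summing over the candidates, $\theta$ fails to be good with probability $O(n^{-c})$.

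Suppose that $\theta$ is good. For $\beta\in[\beta_0/4,4\beta_0]$, passing from $\theta$ to $\theta^*$ changes each $\beta s_i$ by $O(1/L)$. Since $|H'(t)|\le Ce^{-|t|/2}$, both sides of (5) change by $O(1)$. On the other hand, the active items give $-\beta\,\mathrm dS/\mathrm d\beta\ge cL$. Hence $\beta(\theta^*)/\beta(\theta)=1+O(1/L)$. Each $\bar x_i$ then changes by $O(e^{-\beta_0|s_i|/8}/L)$, and these changes sum to $O(1)$. The offset

$$\chi=(n\omega,0)-A\bar y\tag{12}$$

therefore satisfies $|\chi|\le C_0$ for a suitable constant $C_0$.

*Transfer.* With this offset, regularity implies $M_d(\omega)=M'_d$. To see this, let $x$ be any binary vector with $\zeta(x)\in O^{t_0}$. Then

$$\theta\cdot(y(x^\theta)-y(x))\le\sum_i|s_i|e^{-\beta|s_i|}+CL^{1/3}/\beta=O(L^2/n)<\delta.$$

So $x$ agrees with $x^\theta$ outside the core and is already counted in $\Pi$.

Now fix a good candidate, and condition on $s$ and on the core items. By (4), the items outside the core give the offset (12) a density $O(n^{-(D-1)/2})$. This factor cancels the number of candidates. Summed over all candidates, nonnegative expectations on $\{|\chi|\le C_0\}$ are therefore at most $C$ times their largest value under a uniform offset. This constant does not depend on $R$.

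Let $\mathcal B_\omega$ be the event that no candidate is good with $|\chi|\le C_0$ and $\Pi$ regular. Lemma 5 now gives, uniformly on $\Omega_\tau$,

$$\Pr(\mathcal E\cap\mathcal B_\omega)\le e^{-cL^{1/3}},\qquad\mathbb E\big(\mathbf 1_{\mathcal E\setminus\mathcal B_\omega}|M_d(\omega)/V-(d-1)!|\big)\le C\,\mathrm{err}(R)+o(1).\tag{13}$$

*Integration.* Consider

$$I_d=n^{m-1}\int_{\Omega_\tau}\frac{\psi(\omega)}V\,M_d(\omega)\,\mathrm d\omega.$$

Cells have diameter at most $L^C/n$. Cells that contain a common point agree in shape and volume up to factors $1+o(1)$. So every finite front point receives weight at most $1+o(1)$ in $I_d$, and on $\mathcal E$ every non-marginal one receives weight $1+o(1)$. By (A), the number $k_d$ of front points of type $d$ differs from $(1+o(1))I_d$ by a term whose mean on $\mathcal E$ is $o((n^2/L)^{m-1})$.

If $M_d$ is replaced by $M_d^2$, the integral counts pairs of nearby front points with weight at most $2$. By (B), its mean on $\mathcal E$ is then at most $n^{2(m-1)}L^C$. The Cauchy–Schwarz inequality and (13) bound the contribution of the events $\mathcal B_\omega$ to $\mathbb E(\mathbf 1_{\mathcal E}I_d)$ by $n^{2(m-1)}L^Ce^{-cL^{1/3}}$, which is negligible.

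Finally, (3) gives $n^{m-1}\int_{\Omega_\tau}\psi\,\mathrm d\omega\sim\gamma(n^2/L)^{m-1}$. The second estimate in (13) therefore yields

$$\limsup_{n\to\infty}\ \mathbb E\Big(\mathbf 1_{\mathcal E}\,\Big|\frac{k_d}{(n^2/L)^{m-1}}-(d-1)!\,\gamma\Big|\Big)\le C\,\mathrm{err}(R).$$

Letting $R\to\infty$ shows that the left side is zero. By Lemma 1, the probability of $\mathcal E$ can be made arbitrarily close to one. Since $k_1=k$ and $k_m=K$, the theorem follows. □

## 6. Conclusion

For a fixed number of objectives, the worst-case exponent $\lfloor m/2\rfloor$ does not describe the epsilon-constraint method in either of the random models considered here. On the real-valued knapsack benchmark, the asymptotic cost is $(m-1)!$ calls per Pareto-optimal solution, whatever the fixed number of capacity constraints. In the smoothed model, the expected number of calls obeys the known bound on the size of the Pareto set for every binary feasible set.

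These results count calls and do not bound the time needed for a single call. Theorem 1 does not compare $K$ with $k$ on an individual instance. Theorem 2 gives no rate of convergence and does not cover integer data from a fixed range.

The subproblems in [12] may also contain upper bounds on the objectives. Our upper bounds on the number of calls remain valid for them, but the lower bound in Proposition 1 need not. On the knapsack benchmark, the best constant for such two-sided calls lies between $1$ and $(m-1)!$, and determining it remains open.
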